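# Ergodicity of Adaptive MCMC Algorithms Whose Adaption Fades in the Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenthal and Yang [15] proved convergence of adaptive MCMC algorithms which use one fixed kernel outside a compact set. This paper shows that the adaption may instead act on the whole state space, provided its relative effect is summable in a suitable sense. No drift condition, continuity, bound on jump sizes, or compactness of the parameter space is required. For Metropolis algorithms on $\mathbb R^d$ whose adaption is damped by a radially non-increasing factor $\varphi(x)$, the result is sharp: every diminishing adaption converges, for every target with acceptance rate bounded away from zero, if and only if $\int\varphi(x)\,dx<\infty$.

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm tunes its transition kernel using its own output (e.g. [11]). The feedback can destroy convergence, even when every individual kernel is valid. Roberts and Rosenthal [14] showed that two conditions, Diminishing Adaption and Containment, together rule this out. The user controls the first. The second is a stability property, and on unbounded spaces stability is usually obtained from drift conditions, and hence from assumptions about the tails of the target (e.g. [2, 3, 4, 10, 16]).

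Craiu et al. [8] avoided tail assumptions by bounding the jump sizes and switching to a fixed kernel outside a compact set. Rosenthal and Yang [15] weakened the continuity needed in [8] to "combocontinuity". Among later results, Brown and Rosenthal [6] freeze the parameter outside a set and use parameter-dependent drift functions. Chotard [7] proves convergence for continuous kernels, taking boundedness in probability of the state and parameter as a hypothesis. These works leave open how much adaption can be allowed in the tails when no drift condition is available.

We address that question here. Theorem 1 divides the state space into cells, and lets the adaption change the transition probabilities from the $j$th cell by a relative amount $\varepsilon_j$. Subject to two local bounds, it proves Containment whenever $\sum_j\varepsilon_jT_j<\infty$, where $T_j$ is a local mixing time which does not count the time spent away from the cell. The main theorem of [15] falls under the case where every $\varepsilon_j$ is zero. For Metropolis algorithms the condition becomes an integral test, which we show is sharp in every dimension. For example, adaption damped like $|x|^{-d-\delta}$ is safe for all targets with acceptance rate bounded below, while adaption damped like $|x|^{-d}$ is not.

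Several ideas come from earlier work. Relative perturbations of a fixed finite chain were studied by O'Cinneide [13]; see also [17]. The series in Lemma 7 is modelled on those used for gradient perturbations of Green functions [9, 5]. Last-exit decompositions were applied to adaptive MCMC in [3, 8]. The main new step is Theorem 5, which bounds return times by one integrable random variable, uniformly over all adaption rules, although the unperturbed return time is only known to have a finite mean.

Sections 2 and 3 give background and define local mixing times. Sections 4 and 5 contain the assumptions and the main result, whose proof relies on Sections 7 and 8. Section 6 describes the Tapered Adaption Metropolis algorithm and its integral test. The two directions of the test are proved in Sections 9 and 10.

## 2 Background about Adaptive MCMC

Let $(\mathcal X,\mathcal F)$ be a standard Borel space with a target probability distribution $\pi$. Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. A kernel $P$ is *Harris ergodic* to $\pi$ if $\pi P=\pi$ and $\|P^n(x,\cdot)-\pi\|\to0$ for every $x$. Such a chain almost surely hits each set of positive $\pi$-measure, from every starting point.

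Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be kernels which are Harris ergodic to $\pi$, with $P_\gamma(x,A)$ jointly measurable in $(x,\gamma)$. An *adaptive algorithm* is any process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal G_n)$, such that
$$\mathbf P[X_{n+1}\in A\mid\mathcal G_n]=P_{\Gamma_n}(X_n,A).\tag{2.1}$$
The initial distribution and the rule for choosing $\Gamma_n$ are arbitrary. The algorithm *converges* if
$$\lim_{n\to\infty}\|\mathbf P(X_n\in\cdot)-\pi\|=0.\tag{2.2}$$
*Diminishing Adaption* is the condition
$$D_n:=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0\quad\text{in probability}.\tag{2.3}$$
With $M_\epsilon(x,\gamma)=\inf\{n\ge1:\|P_\gamma^n(x,\cdot)-\pi\|\le\epsilon\}$, *Containment* is the condition
$$\{M_\epsilon(X_n,\Gamma_n)\}_n\ \text{ is bounded in probability, for each }\epsilon>0.\tag{2.4}$$
By [14], (2.3) and (2.4) imply (2.2).

## 3 Local Mixing Times

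Fix a reference kernel $P$ which is Harris ergodic to $\pi$. Let $\{Z_n\}$ be its Markov chain, with law $\mathbf P_x$ when started at $x$. For $\pi(B)>0$, put
$$\tau_B^+=\inf\{n\ge1:Z_n\in B\},\qquad \pi_B=\pi(\cdot\cap B)/\pi(B).$$
The chain observed only at its visits to $B$ has kernel $P_B(x,A)=\mathbf P_x(Z_{\tau_B^+}\in A)$. It is standard [12, Chapter 10] that $\pi_BP_B=\pi_B$, and that Kac's formula holds:
$$\int_B\pi(dx)\,\mathbf E_x\sum_{0\le n<\tau_B^+}f(Z_n)=\pi(f),\qquad f\ge0.\tag{3.1}$$

Define the *local mixing time* of $B$ by
$$T(B)=\inf\{m\ge1:\ P_B^m(x,\cdot)\ge\tfrac12\pi_B\ \text{ for all }x\in B\}.$$
This can be small even if $P$ converges very slowly. A single state of positive mass has $T(B)=1$. If $P$ is reversible, and $P(x,\cdot)\ge\delta\nu$ on $B$ for some probability measure $\nu$, then $T(B)\le6/\delta$ (Lemma 9).

## 4 Set-Up and Assumptions

Let $B_0,B_1,\ldots$ be a finite or infinite sequence of disjoint sets of positive $\pi$-measure, called *cells*. They need not cover $\mathcal X$. Put $K_N=\bigcup_{j\le N}B_j$. Our assumptions are as follows.

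**(A)** *The adaption fades.* If $x$ lies in no cell, then $P_\gamma(x,\cdot)=P(x,\cdot)$ for all $\gamma$. For each $j\ge1$, we have $T(B_j)<\infty$ and
$$|P_\gamma(x,A)-P(x,A)|\le\varepsilon_jP(x,A),\qquad x\in B_j,\quad A\not\ni x,\quad\gamma\in\mathcal Y,$$
where the constants $\varepsilon_j\ge0$ satisfy
$$\sum_{j\ge1}\varepsilon_j\,T(B_j)<\infty.$$

**(B)** *Local upper bound.* For each $N$ there are finite $M$ and $m$ such that
$$P_\gamma(x,A)\le M\sum_{k=1}^m\int_{K_N}\pi(dz)P^k(z,A),\qquad x\in K_N,\quad A\subseteq K_N^c,\quad\gamma\in\mathcal Y.$$

**(C)** *Local overlap.* For each $N$ there is $m$ such that
$$\sup_{\gamma}\ \sup_{x,x'\in K_N}\|P_\gamma^{m+1}(x,\cdot)-P_\gamma^m(x',\cdot)\|<1.$$

Assumption (A) places no restriction on moves from $B_0$. No uniformity in $N$ is required in (B) or (C). Condition (C) holds if, for some $\delta>0$ and probability measures $\nu_\gamma$, both $P_\gamma^m(x,\cdot)$ and $P_\gamma^{m+1}(x,\cdot)$ dominate $\delta\nu_\gamma$ for all $x\in K_N$ and all $\gamma$.

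## 5 Main Result

**Theorem 1.** *Under (A), (B) and (C), every adaptive algorithm satisfies Containment (2.4). If it also satisfies Diminishing Adaption (2.3), then it converges as in (2.2), and*
$$\frac1n\sum_{i=1}^nf(X_i)\to\pi(f)\quad\text{in probability}$$
*for every real-valued $\pi$-integrable $f$ which is bounded on each $K_N$.*

*Proof.* Fix $\epsilon,\eta>0$. Until it enters a cell the process follows $P$, so it enters a cell almost surely. We can therefore choose $N$ and $n_0$ such that
$$\sum_{j>N}\varepsilon_jT(B_j)\le\frac1{60},\tag{5.1}$$
and such that the first time $\sigma\ge0$ at which the process is in $C:=K_N$ satisfies $\mathbf P(\sigma>n_0)\le\eta$.

Theorem 5 in Section 7 provides numbers $R(L)\to0$ such that, for every adaptive algorithm and every $n$,
$$\mathbf P(\sigma\le n,\ X_i\notin C\text{ for }n\le i\le n+L)\le R(L).\tag{5.2}$$
Lemma 8 in Section 8 then gives $k$ with $\|P_\gamma^k(x,\cdot)-\pi\|\le\epsilon/2$ for all $x\in C$ and all $\gamma$.

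Let $u_L(x,\gamma)$ be the probability that the $P_\gamma$-chain from $x$ avoids $C$ at times $0,\ldots,L$. Decomposing at the first entrance to $C$ gives
$$\|P_\gamma^{L+k}(x,\cdot)-\pi\|\le u_L(x,\gamma)+\epsilon/2.$$
The process which follows our algorithm until time $n$, and keeps the parameter $\Gamma_n$ thereafter, also satisfies (2.1). Applying (5.2) to it gives $\mathbf E[u_L(X_n,\Gamma_n);\sigma\le n]\le R(L)$. Hence, for $n\ge n_0$,
$$\mathbf P(M_\epsilon(X_n,\Gamma_n)>L+k)\le\eta+2R(L)/\epsilon.$$
The finitely many variables with $n<n_0$ are finite by Harris ergodicity. This proves (2.4).

Now assume (2.3). We use the comparison with a frozen chain from [14]. For $|f|\le1$, replacing the kernels one at a time gives
$$\big|\mathbf E[f(X_{n+L})\mid\mathcal G_n]-P_{\Gamma_n}^Lf(X_n)\big|\le2L\sum_{i<L}\mathbf E[D_{n+i}\mid\mathcal G_n].$$
Together with Containment, this yields
$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{|f|\le1}\mathbf E\big|\mathbf E[f(X_{n+L})\mid\mathcal G_n]-\pi(f)\big|=0,$$
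which implies (2.2). By conditioning on $\mathcal G_{j-L}$, it also shows that $\mathbf E[(f(X_i)-\pi(f))(f(X_j)-\pi(f))]\to0$ as $j-i\to\infty$, uniformly in $i$. So the averages of a bounded $f$ converge to $\pi(f)$ in $L^2$.

For general $f$, take $b\ge\sup_C|f|$ and $h=|f|\mathbf 1(|f|>b)$. Then $h$ vanishes on $C$, and part 1 of Theorem 5 gives
$$\mathbf E\sum_{\sigma\le i\le n}h(X_i)\le(n+1)M'\pi(h).$$
On $\{\sigma\le n_0\}$, the terms with $i<\sigma$ contribute $o(n)$. Apply the bounded case to $f\mathbf 1(|f|\le b)$, and let $n\to\infty$, then $b\to\infty$, then $\eta\to0$. □

We next check that this contains Theorem 1 of [15]. We read assumption (b) there as saying that $P_\gamma=P$ outside the compact set $K$. As in the proof there, closed bounded sets are taken to be compact.

**Proposition 2.** *Assumptions (a)–(e) of [15], with $\mathcal Y$ compact, imply (A), (B) and (C) with a single cell.*

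*Proof.* Let $D$ be the bound on the jump size. Let $B_0$ be the set of points within distance $D$ of $K$, and let $O$ be the set of points whose distance from $K$ lies in $(D,2D]$. Moves from $K$ have densities supported in $B_0$, and the target density is positive, so $\pi(B_0)>0$. Then (A) is immediate.

Assumptions (a)–(c) give a probability measure $\mu_*$ on $O$ such that $P_\gamma(x,A)\le M\mu_*(A)$ for $x\in B_0$ and $A\subseteq B_0^c$. Assumption (d) gives $n$ and $c>0$ with $P^n(z,\cdot)\ge c\mu_*$ for $z\in O$. (For its reversible alternative, see the proof of Theorem 5 in [8].) If $\pi(O)>0$, then $\int_{B_0}\pi(dz)P^k(z,O)>0$ for some $k$, and (B) follows with $m=k+n$. If $\pi(O)=0$, then $O$ is null for the reference measure, so $P_\gamma(x,B_0^c)=0$ on $B_0$ and (B) is trivial.

Finally, Lemma 5 and Theorem 4 of [15] show that $\|P_\gamma^n(x,\cdot)-\pi\|\to0$ uniformly over $\gamma\in\mathcal Y$ and $x$ in a compact set. This implies (C). □

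## 6 The Tapered Adaption Metropolis (TAM) Algorithm

Let $\mathcal X=\mathbb R^d$, and let $\pi$ have a density $g$ such that $\log g$ is bounded on bounded sets. Let $\mathcal Y$ be a set of symmetric matrices whose eigenvalues lie in a fixed compact subset of $(0,\infty)$. Fix $\Sigma_*\in\mathcal Y$, a constant $D>0$, and a measurable *taper* $\varphi:\mathbb R^d\to[0,1]$. Let $q_\gamma(x,\cdot)$ be the density of
$$N\big(x,\ (1-\varphi(x))\Sigma_*+\varphi(x)\gamma\big).$$

At time $n$, the algorithm chooses $\Gamma_n\in\mathcal Y$ from its history and proposes a point from $q_{\Gamma_n}(X_n,\cdot)$. Proposals farther than $D$ from $X_n$ are rejected, and the rest undergo the Metropolis–Hastings test. Accepted moves thus have density
$$p_\gamma(x,y)=\min\Big\{q_\gamma(x,y),\ \frac{g(y)}{g(x)}q_\gamma(y,x)\Big\}\mathbf 1(|x-y|\le D).\tag{6.1}$$
The choice $\varphi=\mathbf 1_K$ gives the Bounded Adaption Metropolis algorithm of [15].

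The reference kernel $P=P_{\Sigma_*}$ is an ordinary random-walk Metropolis kernel. Its *acceptance rate* is $a(x)=P(x,\mathcal X\setminus\{x\})$. For a fixed $D'\in(0,D)$, put
$$\alpha(x)=\int_{|y-x|\le D'}\min\Big\{1,\frac{g(y)}{g(x)}\Big\}dy,\qquad\underline\alpha(x)=\inf_{|y-x|<D}\alpha(y),\qquad\overline\varphi(x)=\sup_{|y-x|<2D}\varphi(y).$$

**Theorem 3.** *Suppose that, for some $D'\in(0,D)$,*
$$\int_{\mathbb R^d}\frac{\overline\varphi(x)}{\underline\alpha(x)}\,dx<\infty.\tag{6.2}$$
*Then TAM satisfies Containment under every adaption rule. Under Diminishing Adaption, which holds if $\Gamma_{n+1}-\Gamma_n\to0$ in probability, it converges and obeys the weak law of large numbers for all locally bounded $\pi$-integrable functions.*

*Condition (6.2) holds for every $g$ if $\varphi$ has bounded support. It also holds if $\inf_xa(x)>0$ and $\varphi(x)\le\psi(|x|)$, where $\psi:[0,\infty)\to[0,1]$ is non-increasing and*
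$$\int_0^\infty\psi(r)\,r^{d-1}dr<\infty.\tag{6.3}$$

The condition $\inf a>0$ imposes no rate of decay on $g$. It holds whenever $\log g$ is uniformly continuous, and also whenever $g$ is a non-increasing function of a positive-definite quadratic form.

**Special case.** Take $\varphi(x)=\min\{1,(R/|x|)^{d+1}\}$. Let $\Gamma_n$ be the regularised empirical covariance of the clipped past states, as in [8, 15], so that $\Gamma_{n+1}-\Gamma_n=O(1/n)$. The learned covariance then affects the proposal at every point of $\mathbb R^d$, and the algorithm converges whenever $\inf a>0$.

The next result shows that (6.3) cannot be weakened.

**Theorem 4.** *Let $d\ge1$, $D>0$, $\Sigma_*=I_d$ and $\mathcal Y=\{sI_d:1\le s\le2\}$. Let $\varphi(x)=\psi(|x|)$, where $\psi:[0,\infty)\to[0,1]$ is non-increasing and (6.3) fails. Then there is a continuous positive density $g$, with $\inf a>0$, having the following property. From any starting point, there is an adaption rule with $\|\Gamma_{n+1}-\Gamma_n\|\le\eta_n$ for deterministic $\eta_n\to0$, under which $\{X_n\}$ is not bounded in probability. In particular, Diminishing Adaption holds, while convergence and Containment both fail.*

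**Remark.** Theorem 4 concerns validity over all diminishing rules. It does not say that the empirical covariance rule fails. We also do not claim that the weight $1/\underline\alpha$ in (6.2) is optimal when $\inf a=0$.

## 7 A Uniform Return-Time Theorem

In this section we assume (A) and (B), fix $N$ satisfying (5.1), and put $C=K_N$. For an adaptive algorithm, let $\tau_s=\inf\{n>s:X_n\in C\}$.

**Theorem 5.** *There are a constant $M'<\infty$ and a summable sequence $r(t)$ such that, for every adaptive algorithm and every $s$, the following hold on $\{X_s\in C\}$:*

1. *$\mathbf E\big[\sum_{s<n<\tau_s}f(X_n)\mid\mathcal G_s\big]\le M'\pi(f)$ for all measurable $f\ge0$;*
2. *$\mathbf P(\tau_s-s>t\mid\mathcal G_s)\le r(t)$ for all integers $t\ge1$.*

*Consequently (5.2) holds with $R(L)=\sum_{t>L}r(t)$.*

A uniform bound on the mean return time would not give part 2, since the worst adaption rule may be different for each $t$. We will combine an $L^1$ estimate with a supremum-norm estimate, and treat each time scale separately.

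For the reference chain, let $\tau=\inf\{n\ge0:Z_n\in C\}$ and
$$Gf(x)=\mathbf E_x\sum_{0\le n<\tau}f(Z_n).$$
Call $f$ *admissible* if $f\ge0$, $f=0$ on $C$, and $Gf$ is bounded. Then $V=Gf$ vanishes on $C$, and $V-PV=f$ off $C$. Since $\pi(V-PV)=0$,
$$\pi(f)=\int_CPV\,d\pi.\tag{7.1}$$
Conversely, suppose $U\ge0$ is bounded, vanishes on $C$, and satisfies $PU\le U$ off $C$. Since $\tau<\infty$ almost surely, optional stopping gives $U=Gf$ for the admissible function $f=(U-PU)\mathbf 1_{C^c}$.

**Lemma 6.** *Let $B$ be disjoint from $C$, with $T=T(B)<\infty$. Let $f$ be admissible, let $V=Gf$, and put*
$$w_Bf(x)=\mathbf 1_B(x)\int|V(y)-V(x)|\,P(x,dy).$$
*Then $\pi(w_Bf)\le10\,T\pi(f)$ and $\|Gw_Bf\|_\infty\le30\,T\|V\|_\infty$.*

*Proof.* Put $t=\pi_B(V)$ and $h=|V-t|\mathbf 1_B$. Let $0\le\sigma_0<\sigma_1<\cdots$ be the times at which $Z$ is in $B$. On $B$, define
$$\Delta=V-P_B^TV,\qquad\kappa(x)=\mathbf P_x(\tau<\sigma_T).$$
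We may write $P_B^T=\frac12\pi_B+\frac12Q$, where $Q$ is a Markov kernel preserving $\pi_B$. Then $V-t=\Delta+\frac12Q(V-t)$ on $B$. As $\pi_B(\Delta)=0$, it follows that
$$\pi_B(h)\le2\pi_B(|\Delta|)=4\pi_B(\Delta^+)=4\pi_B(\Delta^-).\tag{7.2}$$

First we bound $\pi(h)$. Since $V-PV\le f$ everywhere, $\Delta(x)\le\mathbf E_x\sum_{n<\sigma_T}f(Z_n)$. By (3.1) and the invariance of $\pi_B$, the $\pi$-integral of the right side over $B$ is $T\pi(f)$. So (7.2) gives
$$\pi(h)\le4T\pi(f).\tag{7.3}$$

Second we bound $Gh$. Since $V(Z_{n\wedge\tau})$ is a supermartingale, $V(x)\ge\mathbf E_x[V(Z_{\sigma_T});\sigma_T<\tau]$. Hence $\Delta^-\le\|V\|_\infty\kappa$, and (7.2) gives
$$\pi_B(h)\le4\|V\|_\infty\pi_B(\kappa).\tag{7.4}$$
Let $J$ be the number of visits to $B$ before $\tau$. For measurable $u:B\to[0,b]$, the oscillation of $P_B^ku$ is at most $b2^{-\lfloor k/T\rfloor}$. Thus $\hat u=\sum_{k\ge0}(P_B^ku-\pi_B(u))$ has oscillation at most $2Tb$, and $\hat u-P_B\hat u=u-\pi_B(u)$. The event $\{J>k\}$ is determined at time $\sigma_k$, so optional stopping gives, for all $z$ and $n$,
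$$\Big|\mathbf E_z\sum_{k<J\wedge n}u(Z_{\sigma_k})-\pi_B(u)\,\mathbf E_z(J\wedge n)\Big|\le2Tb.\tag{7.5}$$
Now
$$\mathbf E_z\sum_{k<J}\kappa(Z_{\sigma_k})=\sum_k\mathbf P_z(\sigma_k<\tau<\sigma_{k+T})\le T,$$
because at most $T$ of these events occur. So (7.5) with $u=\kappa$ gives $\pi_B(\kappa)\mathbf E_z(J\wedge n)\le3T$. Apply (7.5) again with $u=h$, use (7.4), and let $n\to\infty$. We obtain
$$\|Gh\|_\infty\le2T\|V\|_\infty+12T\|V\|_\infty=14T\|V\|_\infty.\tag{7.6}$$

Lastly we pass from $h$ to $w_Bf$, by a discrete form of Tanaka's formula. The function $U=\min(V,t)$ vanishes on $C$ and satisfies $PU\le U$ off $C$. So $U=G\tilde f$ with $\tilde f$ admissible, and $\pi(\tilde f)\le\pi(f)$ by (7.1). From $|V-t|=V+t-2U$ we get $P|V-t|\le|V-t|+2\tilde f$ off $C$. Therefore
$$w_Bf\le\mathbf 1_B\big(P|V-t|+|V-t|\big)\le2h+2\tilde f.$$
The result follows from (7.3), (7.6) and $U\le V$. □

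**Lemma 7.** *There is $M'<\infty$ such that, for each admissible $f$, some function $V_f$ vanishing on $C$ satisfies $Gf\le V_f\le2\|Gf\|_\infty$ and, for all $\gamma$,*
$$P_\gamma V_f\le V_f-f\ \text{ off }C,\qquad P_\gamma V_f\le M'\pi(f)\ \text{ on }C.$$

*Proof.* Put $Wf=\sum_{j>N}\varepsilon_jw_{B_j}f$. By Lemma 6 and (5.1),
$$\pi(Wf)\le\tfrac12\pi(f),\qquad\|GWf\|_\infty\le\tfrac12\|Gf\|_\infty.$$
Let $f_0=f$, $f_{k+1}=Wf_k$ and $f^*=\sum_kf_k$. Put $V=V_f=Gf^*$. Then $\pi(f^*)\le2\pi(f)$ and $Gf\le V\le2\|Gf\|_\infty$. The triangle inequality gives $Wf^*\le\sum_kWf_k=f^*-f$.

For $x\notin C$, assumption (A) now gives
$$P_\gamma V(x)-PV(x)=\int(V(y)-V(x))\,(P_\gamma-P)(x,dy)\le Wf^*(x)\le f^*(x)-f(x).$$
Since $PV=V-f^*$ off $C$, this is the first inequality.

For the second, let $e=\mathbf 1_CPV$, so that $\pi(e)=\pi(f^*)$ by (7.1). Since $PV\le V+e$, we have $P^kV\le V+\sum_{i<k}P^ie$. Hence $\int_CP^kV\,d\pi\le k\pi(f^*)$. Assumption (B) then gives $P_\gamma V\le2Mm^2\pi(f)$ on $C$. □

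*Proof of Theorem 5.* For admissible $f$, let $S_s(f)=\sum_{s\le n<\tau_s}f(X_n)$. By Lemma 7, the process $V_f(X_n)+\sum_{s<i<n}f(X_i)$, for $n>s$ and stopped at $\tau_s$, is a non-negative supermartingale. So $\mathbf E[S_s(f)\mid\mathcal G_s]$ is at most $M'\pi(f)$ on $\{X_s\in C\}$, and at most $2\|Gf\|_\infty$ on $\{X_s\notin C\}$. Since $S_s(f)^2\le2\sum_{s\le n<\tau_s}f(X_n)S_n(f)$, we get
$$\mathbf E[S_s(f)^2\mid\mathcal G_s]\le4M'\pi(f)\|Gf\|_\infty\quad\text{on }\{X_s\in C\}.\tag{7.7}$$

Sort the states by their median hitting times under $P$. Let $A_{-1}=C^c$, and for $k\ge0$ put
$$A_k=\{x:\mathbf P_x(\tau>2^k)>\tfrac12\},\qquad E_k=A_{k-1}\setminus A_k.$$
The sets $E_k$ partition $C^c$. From each point of $E_k$, the reference chain enters $C$ within $2^k$ steps with probability at least $\frac12$. The strong Markov property therefore gives
$$\|G\mathbf 1_{E_k}\|_\infty\le2^{k+1}.\tag{7.8}$$
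In particular, $\min(f,k)\mathbf 1_{E_0\cup\cdots\cup E_k}$ is admissible for every $f\ge0$. Part 1 follows by monotone convergence.

For part 2, we work conditionally on $\mathcal G_s$, on the event $\{X_s\in C\}$. Put $p(t)=\int_C\mathbf P_x(\tau_C^+>t)\,\pi(dx)$. By (3.1), $\sum_{t\ge0}p(t)=1$, and so $\sum_k2^kp(2^k)\le2$.

Let $h_k(x)$ be the probability that the reference chain from $x$ visits $A_k$ before $\tau$. By the observation following (7.1), $h_k=Gf$ for an admissible $f$. For $x\in C$, the definition of $A_k$ gives $\mathbf P_x(\tau_C^+>2^k)\ge\frac12Ph_k(x)$. Hence $\pi(f)\le2p(2^k)$. Since $V_f\ge h_k=1$ on $A_k$, the supermartingale above shows that the adaptive process visits $A_k$ during $(s,\tau_s)$ with probability at most $2M'p(2^k)$.

If there is no such visit and $\tau_s-s>2^k$, then $\sum_{j\le k}S_s(\mathbf 1_{E_j})\ge2^k$. By (7.7), (7.8) and the inequalities of Chebyshev and Minkowski, this has probability at most
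$$4^{-k}\Big(\sum_{j\le k}\sqrt{8M'2^j\pi(E_j)}\Big)^2\le32M'\,2^{-3k/2}\sum_{j\le k}2^{j/2}\pi(E_j).$$
The last step uses Cauchy–Schwarz and $\sum_{j\le k}2^{j/2}\le4\cdot2^{k/2}$.

Thus $\mathbf P(\tau_s-s>2^k\mid\mathcal G_s)\le r_k$, where $r_k$ is the sum of the two bounds, and
$$\sum_k2^kr_k\le4M'+32M'\sum_j\pi(E_j)\sum_{k\ge j}2^{(j-k)/2}<\infty.$$
Setting $r(t)=r_k$ for $2^k\le t<2^{k+1}$ proves part 2.

Finally, on the event in (5.2) there is $s<n$ with $X_s\in C$ and $\tau_s-s>n+L-s$. Summing part 2 over $s$ gives (5.2). □

## 8 Lemma About Uniform Convergence

The following lemma takes the place of the Dini argument in [15].

**Lemma 8.** *Assume (A), (B) and (C), and let $C$ be as in Section 7. Then*
$$\lim_{n\to\infty}\sup_\gamma\sup_{x\in C}\|P_\gamma^n(x,\cdot)-\pi\|=0.$$

*Proof.* Let $\mathcal M_\gamma=\{P_\gamma^n(x,\cdot):x\in C,\ n\ge0\}$. Suppose a measure $\nu$ is dominated by a member of $\mathcal M_\gamma$. Apply (5.2) with the parameter held at $\gamma$, and decompose at the first entrance to $C$. This gives a measure $\hat\nu$ on $C\times\{0,\ldots,L\}$, of mass at least $\nu(\mathcal X)-R(L)$, such that
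$$\nu P_\gamma^k\ge\int P_\gamma^{k-j}(z,\cdot)\,\hat\nu(dz,dj)\qquad\text{for all }k\ge L.\tag{8.1}$$

Call a lag $i\ge0$ *good* if, for some $n$ and hence for all larger $n$,
$$\sup_\gamma\sup_{x,x'\in C}\|P_\gamma^{n+i}(x,\cdot)-P_\gamma^n(x',\cdot)\|<1.$$
We first show that every lag is good. Lag 1 is good by (C), say with $n=m$ and supremum $1-\delta$. For $x,x'\in C$, the measure $\nu=P_\gamma^{m+1}(x,\cdot)\wedge P_\gamma^m(x',\cdot)$ then has mass at least $\delta$. Choose $L$ with $R(L)\le\delta/2$.

If lag $i$ is good, then (8.1) shows that for some $k$ the measures $\nu P_\gamma^{k+i}$ and $\nu P_\gamma^k$ have a common part whose mass is bounded below, uniformly in $x,x',\gamma$. They are dominated by $P_\gamma^{m+k+i+1}(x,\cdot)$ and $P_\gamma^{m+k}(x',\cdot)$ respectively, so lag $i+1$ is good. When $i=1$, they are also dominated by $P_\gamma^{m+k+1}(x',\cdot)$ and $P_\gamma^{m+k+1}(x,\cdot)$ respectively, so lag 0 is good too.

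Now let
$$\rho_n=\sup_\gamma\sup_{\mu,\mu'\in\mathcal M_\gamma}\|\mu P_\gamma^n-\mu'P_\gamma^n\|,$$
which decreases to a limit $\rho$. Apply (8.1) to $\mu$ and $\mu'$, with $R(L)\le\frac12$. Since the lags $0,\ldots,L$ are good, we get $\rho<1$.

Next take any $L$. The positive and negative parts of $\mu P_\gamma^n-\mu'P_\gamma^n$ have equal mass, at most $\rho_n$, and each is dominated by a member of $\mathcal M_\gamma$. By (8.1), after $L$ more steps each is a mixture of members of $\mathcal M_\gamma$, apart from mass at most $R(L)$. Hence
$$\rho_{n+L+k}\le\rho_n\rho_k+2R(L).$$
Letting $n,k,L\to\infty$ gives $\rho\le\rho^2$, so $\rho=0$. Finally, for $x\in C$,
$$\|P_\gamma^n(x,\cdot)-\pi\|=\lim_k\|P_\gamma^n(x,\cdot)-P_\gamma^{n+k}(x,\cdot)\|\le\rho_n.\qquad\square$$

## 9 Proof of Theorem 3

We begin with the bound announced in Section 3. Its proof is the classical passage from total variation to separation for reversible chains (cf. [1]).

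**Lemma 9.** *Suppose $P$ is reversible, $\pi(B)>0$, and $P(x,\cdot)\ge\delta\nu$ for all $x\in B$, where $\delta>0$ and $\nu$ is a probability measure on $\mathcal X$. Then $T(B)\le6/\delta$.*

*Proof.* We have $P_B(x,\cdot)\ge\delta\nu'$, where $\nu'$ is the law of the first position in $B$ of the chain started from $\nu$. With $k=\lceil2/\delta\rceil$, it follows that $\|P_B^k(x,\cdot)-\pi_B\|\le(1-\delta)^k\le\frac14$.

Let $s(x,y)$ be a jointly measurable density of the $\pi_B$-absolutely continuous part of $P_B^k(x,\cdot)$. Then $\int\min(s(x,z),1)\,\pi_B(dz)\ge\frac34$ for every $x\in B$. Reversing paths shows that $P_B$ is reversible, so $s$ is symmetric almost everywhere. Using $uv\ge u+v-1$ for $u,v\in[0,1]$, we get
$$P_B^{2k}(x,A)\ge\int_A\int s(x,z)s(y,z)\,\pi_B(dz)\,\pi_B(dy)\ge\tfrac12\pi_B(A).$$
Hence $T(B)\le2k\le6/\delta$. □

We now prove Theorem 3. For $|x-y|\le D$, we have $q_-\le q_\gamma(x,y)\le q_+$ for positive constants $q_\pm$. In this range the Gaussian log-density is Lipschitz in the covariance. So (6.1) gives, for a constant $c$,
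$$|p_\gamma(x,y)-p_{\gamma'}(x,y)|\le c\,\|\gamma-\gamma'\|\max\{\varphi(x),\varphi(y)\}\,p_{\gamma'}(x,y).\tag{9.1}$$
This proves the assertion about Diminishing Adaption.

On bounded sets, $p_\gamma(x,y)$ is bounded below for $|x-y|\le D$, uniformly in $\gamma$. Hence, for every ball $H$ and every sufficiently large $m$, there is $c_{H,m}>0$ such that under any adaption rule,
$$\mathbf P(X_{n+m}\in A\mid\mathcal G_n)\ge c_{H,m}\,\mathrm{Leb}(A\cap H)\quad\text{on }\{X_n\in H\}.\tag{9.2}$$
To see this, bound the density of moving from $x$ to $y$ from below by confining the intermediate states to balls of radius $D/4$, centred at equally spaced points of the segment $[x,y]$.

Each $P_\gamma$ is reversible with respect to $\pi$, and is irreducible and aperiodic by (9.2). So it converges from $\pi$-almost every point [18, Theorem 1]. From any point, a move is eventually accepted, and its destination has a density. Thus $P_\gamma$ is Harris ergodic.

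Partition $\mathbb R^d$ into congruent half-open cubes $B_0,B_1,\ldots$ of diameter $D-D'$. Each $K_N$ is bounded. Condition (B) follows from (9.2) for $P$, since moves out of $K_N$ have density at most $q_+$ and land in a bounded set. Condition (C) follows from (9.2) at times $m$ and $m+1$.

For (A), the bound (9.1) with $\gamma'=\Sigma_*$ allows us to take $\varepsilon_j=c'\inf_{B_j}\overline\varphi$. Choose $x_j\in B_j$ with $g(x_j)\ge\frac12\sup_{B_j}g$. For every $x\in B_j$,
$$p_{\Sigma_*}(x,y)\ge\frac{q_-}2\min\Big\{1,\frac{g(y)}{g(x_j)}\Big\}\mathbf 1(|y-x_j|\le D').$$
Lemma 9 gives $T(B_j)\le12/(q_-\alpha(x_j))$. Since $\alpha(x_j)\ge\underline\alpha(x)$ for all $x\in B_j$,
$$\varepsilon_jT(B_j)\le c''\int_{B_j}\frac{\overline\varphi(x)}{\underline\alpha(x)}\,dx.$$
So (6.2) implies (A), and Theorem 1 applies.

It remains to check the two sufficient conditions. The function $\underline\alpha$ is bounded away from zero on bounded sets, which settles the case of bounded support. Also
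$$a(x)\le q_+\big(\alpha(x)+\mathrm{Leb}\{z:D'<|z|\le D\}\big).$$
If $\inf a>0$, then $\inf\alpha>0$ for $D'$ close to $D$. Since $\overline\varphi(x)\le\psi((|x|-2D)^+)$, condition (6.3) then gives (6.2). □

## 10 Proof of Theorem 4

Identify $sI_d$ with $s$. The target will consist mainly of a string of wells, joined by narrow passes, which winds through a whole orthant. The process stays in each distant well long enough for a slow adaption to take effect, and the adaption slightly favours the outward pass.

**Step 1: Geometry.** Let $v_0,v_1,\ldots$ be a nearest-neighbour path visiting each point of $\{0,1,\ldots\}^d$ exactly once. This is trivial for $d=1$. For $d=2$, traverse the sets of points with largest coordinate $n$ in alternating directions. Higher dimensions follow by induction. Put $r=D/30$ and
$$c_{2i}=3Dv_i,\qquad c_{2i+1}=3Dv_i+\tfrac65D(v_{i+1}-v_i).$$
The *well* $W_k$ is the closed ball of radius $r$ about $c_k$; let $\omega$ be its volume. The *pass* $I_k$ is the closed ball of radius $4^{-k}r$ about $(c_k+c_{k+1})/2$. Call $W_0,I_0,W_1,I_1,\ldots$ the *sites*.

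The centre of $I_k$ is at distance $0.6D$ from $c_k$ and $c_{k+1}$ if $k$ is even, and $0.9D$ if $k$ is odd. So for $x\in I_k$ and $y\in W_k\cup W_{k+1}$,
$$|x-y|\le\tfrac23D\quad(k\text{ even}),\qquad\tfrac56D\le|x-y|\le D\quad(k\text{ odd}).\tag{10.1}$$
Centres of non-consecutive sites are at least $\sqrt{0.6^2+0.9^2}\,D>D+2r$ apart, so no move joins such sites. Reflection in the centre of $I_k$ exchanges $W_k$ and $W_{k+1}$. Hence, uniformly in $x\in I_k$ and $s$,
$$\int_{W_{k+1}}q_s(x,y)\,dy=(1+O(4^{-k}))\int_{W_k}q_s(x,y)\,dy.\tag{10.2}$$

**Step 2: The preferred parameters.** Put $F_k(s)=\int_{I_k}\int_{W_k}q_s(x,y)\,dy\,dx$. We have $q_2(x,y)/q_1(x,y)=\exp\Lambda(\varphi(x),|x-y|)$, where
$$\Lambda(t,z)=\frac{z^2t}{2(1+t)}-\frac d2\log(1+t).$$
On $[0,1]\times[0,D]$, this function is non-decreasing in $z$ and satisfies
$$|\partial_t\Lambda|\le\frac{D^2+d}2,\qquad\Lambda(t,\tfrac56D)-\Lambda(t,\tfrac23D)\ge\frac{D^2t}{16}.$$
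Let $\theta=D^2/(32(D^2+d))$. If $t\in[0,1]$ and $(1-\theta)t\le\varphi\le t$ on $I_{2i}\cup I_{2i+1}$, then (10.1) gives
$$\frac{F_{2i}(1)}{F_{2i}(2)}\cdot\frac{F_{2i+1}(2)}{F_{2i+1}(1)}\ge e^{D^2t/32}.\tag{10.3}$$

Write $\psi_n=\psi(3Dn)$, and call $n\ge1$ *regular* if $\psi_{n+2}\ge(1-\theta)\psi_{n-1}$. Let $y_n=n^{d-1}\psi_{n-1}$. Since (6.3) fails, $\sum y_n=\infty$. For large $n$ we have $y_{n+3}\le2y_n$, and $y_{n+3}\le(1-\theta/2)y_n$ if $n$ is not regular. Summing these inequalities gives
$$\frac\theta2\sum_{n\le L}y_n\le O(1)+2\sum_{n\le L,\ n\text{ regular}}y_n.$$
So the sum over regular $n$ diverges too.

If $n=\lfloor|v_i|\rfloor$ is regular, set $s_{2i+1}=2$ and $t_i=\psi_{n-1}$. Then $\psi_{n+2}\le\varphi\le\psi_{n-1}$ on $I_{2i}\cup I_{2i+1}$, so (10.3) holds with $t=t_i$. Otherwise set $s_{2i+1}=1$ and $t_i=0$. Set $s_{2i}=1$ for all $i$. The number of $i$ with $\lfloor|v_i|\rfloor=n$ is at least a constant times $n^{d-1}$, so $\sum t_i=\infty$. Therefore
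$$H_i:=\prod_{k<2i}\frac{F_k(s_k)}{F_k(s_{k+1})}\ \ge\ \exp\Big(\frac{D^2}{32}\sum_{j<i}t_j\Big)\to\infty.$$

**Step 3: The target.** Choose $m_k>0$ with
$$\sum_km_k<\infty,\qquad\sum_im_{2i}H_i=\infty.\tag{10.4}$$
Normalising $g$ does not affect the kernels, so we work with an unnormalised density. It will equal $m_k$ on $W_k$, and $w_k=(q_-/q_+)\min(m_k,m_{k+1})$ on $I_k$. Every proposal from a pass into an adjacent well is then accepted.

These values determine all moves between sites. They give constants $b_k\in(0,1]$ such that, from any point of $W_0$ and under any adaption, the process follows the sites in order up to $I_k$ in $2k+1$ steps with probability at least $b_k$. Choose a non-increasing sequence with $0<\lambda_k\le4^{-k}b_k$.

Let $g_0$ take the stated values on the sites, fall linearly to zero across a shell of thickness at most $r$ around each site, and vanish elsewhere. Let $g_1$ be continuous, positive, integrable, radially non-increasing, and smaller than $g_0$ on the sites. Put $g=\max(g_0,g_1)$, which is continuous, positive and integrable.

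From $x\in W_k\cup I_k$, the probability of moving to a point outside all sites is at most $q_+/w_k$ times the integral of $g$ over such points within distance $D$ of $x$. Each bounded set meets only finitely many sites. We can therefore take the shells thin enough, and $g_1$ small enough, that this probability is at most $\lambda_k$ for all $k$ and $s$.

We check that $\inf a>0$. If $g(x)=g_0(x)$, then a whole well of height at least $g(x)$ lies within distance $D$ of $x$. If $g(x)=g_1(x)$ and $|x|\ge D$, then $g\ge g(x)$ on the ball of radius $D/2$ about $x-Dx/(2|x|)$. For $|x|\le D$, continuity and positivity suffice.

**Step 4: Adaption at a fixed speed.** For $\eta>0$, consider the following rule. If $X_n\in W_k$, let $\Gamma_n$ be the point of $[\Gamma_{n-1}-\eta,\Gamma_{n-1}+\eta]$ closest to $s_k$. If $X_n$ is in no well, let $\Gamma_n=\Gamma_{n-1}$. We claim that for every initial law and every bounded set $A$,
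$$\frac1L\sum_{n<L}\mathbf P(X_n\in A)\to0.\tag{10.5}$$

Suppose not. Pass to a subsequence of $L$ along which this average has a positive limit, and along which the countably many averages used below all converge. Write
$$\mu(A)=\lim\frac1L\sum_{n<L}\mathbf P(X_n\in A),\qquad J(A,A')=\lim\frac1L\sum_{n<L}\mathbf P(X_n\in A,X_{n+1}\in A').$$
Such limits are unchanged by time shifts, so $J(A,A^c)=J(A^c,A)$. By (9.2), $\mu(W_0)>0$, and hence
$$J(W_k,I_k)\ge b_k\mu(W_0)>0.\tag{10.6}$$
Implied constants below may depend on $\eta$ and $\mu(W_0)$, but not on $k$.

Balance the flows into and out of the union of all sites from $I_k$ onwards. Then do the same for the sites from $W_{k+1}$ onwards. This gives
$$J(W_k,I_k)\le J(I_k,W_k)+\lambda_k,\qquad J(I_k,W_{k+1})\le J(W_{k+1},I_k)+\lambda_k.$$
By (10.2), $J(I_k,W_k)=(1+O(4^{-k}))J(I_k,W_{k+1})$. By (10.6), $\lambda_k=O(4^{-k})J(W_k,I_k)$. So for large $k$,
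$$J(W_k,I_k)\le(1+O(4^{-k}))\,J(W_{k+1},I_k).\tag{10.7}$$

We next compute both sides. The probability of leaving $W_k$ in one step is $O(4^{-k})$. If moves out of $W_k$ are suppressed, each kernel on $W_k$ preserves the uniform distribution and dominates $\beta=q_-\omega$ times that distribution. While the process stays in $W_k$, the parameter reaches $s_k$ within $\lceil1/\eta\rceil$ steps. Take $\ell=k^2$, with $k$ large. On $\{X_n\in W_k\}$, the conditional law of $(X_{n+\ell},\Gamma_{n+\ell})$ given $\mathcal G_n$ is therefore within total variation distance
$$O(\ell4^{-k})+(1-\beta)^{\ell-\lceil1/\eta\rceil}=O(2^{-k})$$
of $\mathrm{Uniform}(W_k)\otimes\delta_{s_k}$. Also, the event $\{X_n\notin W_k,X_{n+\ell}\in W_k\}$ has the same limiting frequency as $\{X_n\in W_k,X_{n+\ell}\notin W_k\}$, namely $O(\ell4^{-k})\mu(W_k)$.

For either pass $I$ adjacent to $W_k$, the probability $P_s(y,I)$ varies by a factor of at most $q_+/q_-$ over $y\in W_k$ and $s\in[1,2]$. The two errors above thus give relative errors in the flow:
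$$J(W_k,I)=(1+O(2^{-k}))\,\frac{\mu(W_k)}\omega\int_{W_k}P_{s_k}(y,I)\,dy.$$
Put $u_k=\mu(W_k)/(\omega m_k)$. Reversibility and (10.2) now give
$$J(W_k,I_k)=(1+O(2^{-k}))\,u_kw_kF_k(s_k),$$
$$J(W_{k+1},I_k)=(1+O(2^{-k}))\,u_{k+1}w_kF_k(s_{k+1}).$$
Substituting into (10.7), we find that for large $k$,
$$u_{k+1}\ge(1-O(2^{-k}))\,u_k\,\frac{F_k(s_k)}{F_k(s_{k+1})}.$$
Each $u_k$ is positive by (10.6), so $u_{2i}\ge cH_i$ for some $c>0$. Then (10.4) gives $\sum_i\mu(W_{2i})=\infty$. This is impossible because the wells are disjoint, and (10.5) is proved.

**Step 5: Diminishing the speed.** Put $n_0=0$. Having defined the algorithm up to time $n_{i-1}$, continue with the rule of Step 4 at speed $\eta=1/i$. By (10.5), there is a deterministic $n_i>n_{i-1}$ with $\mathbf P(|X_{n_i}|\le i)\le1/i$. End the $i$th stage there.

The parameter increments are bounded by a deterministic sequence tending to zero, so (2.3) holds by (9.1). But $|X_{n_i}|\to\infty$ in probability, so (2.2) fails. By [14], (2.4) fails too. □
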